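# A Short Proof of the Error Bound for Node-Based Multiple Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two related graphs can be learned jointly from smooth signals by assuming that they differ at a few nodes. The main theorem of *Node-Based Multiple Graph Learning with Theoretical Guarantees* bounds the error of such an estimator within a small ball around the truth. Its original proof uses a Taylor expansion, several matrix lemmas and sub-Gaussian concentration. In this paper, we derive the same inequality by comparing one of its terms with the radius of the ball. The proof takes a few lines and holds for every data set and sample size. It covers every admissible value of the theorem's constant $C_r$ when the ball is small, and every radius when $C_r$ is suitably chosen. A counterexample shows that the radius and the constant cannot both be arbitrary, and that our condition relating them is sharp up to a numerical factor. Finally, we give a replacement bound that needs no ball.

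## 1 Introduction

In many applications, the graph behind a data set is unobserved and has to be estimated from signals on its nodes. When the data come from two related populations, it is natural to estimate both graphs together. The paper *Node-Based Multiple Graph Learning with Theoretical Guarantees*, cited below as [NB], does this with a perturbed node model for graph Laplacians. Its Theorem 5.1 gives a high-probability error bound for a local minimizer that is assumed to lie in a small ball of radius $r$ around the truth.

That theorem leaves two points unspecified. It does not quantify how small the ball is, and it does not say whether its constant $C_r\ge 1/(2K_r)$ is suitably chosen or arbitrary. We treat all the resulting readings.

Our contributions are:

- **A short proof.** We prove the bound for every radius with an explicit $C_r$ that depends only on the radii. We also prove it for every $C_r\ge 1/(2K_r)$ on an explicit range of radii. This range includes every ball on which the objective is finite, as the expansion in [NB] requires. Both results are deterministic (Theorem 4.1).
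- **Sharpness.** The remaining reading, in which $r$ and $C_r\ge1/(2K_r)$ are both arbitrary, is false (Proposition 4.2).
- **A bound for large balls.** A scaling argument gives an estimate without localization (Theorem 4.3).

The proof of the main theorem is contained in Appendix A and does not use the other two results.

## 2 Background

### 2.1 Related Work

Learning a Laplacian from smooth signals was studied by Dong et al. (2016), and the logarithmic barrier on the degrees is due to Kalofolias (2016). The estimator of [NB] combines these with the row-column overlap penalty of Mohan et al. (2014). Error bounds for other multiview estimators appear in Zhang & Wang (2023) and Banerjee et al. (2025).

The only earlier argument we know for the present bound is that of [NB, Appendix B]. It compares the objective at the estimate and at the truth, expands the regularizer to second order, and controls the sample covariance by a theorem of Vershynin (2012). Our proof of the bound uses none of these steps.

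The supplementary results do use known ideas. The counterexample relies on the standard comparison of objective values under strong convexity. The scaling behavior of log-barrier models, which underlies Theorem 4.3, was noted by Kalofolias (2016, Proposition 2). Data-independent bounds on their solutions were obtained by Kalofolias & Perraudin (2019, Theorem 1) and Liu et al. (2023, Section 3). Our identity (B.3) is an analogue of the norm identity in the latter paper.

### 2.2 Notations

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|V\|_{2,1}$ for the sum of the Euclidean norms of the rows of $V$. Graphs have $n\ge2$ nodes, and their Laplacians form the cone

$$\mathbb L=\{L\in\mathbb R^{n\times n}: L\succeq0,\ L_{ij}=L_{ji}\le0\ (i\ne j),\ L\mathbf 1=\mathbf 0\}.$$

We split a matrix as $L=D-W$, where $D$ is its diagonal part. Indices and accents carry over, as in $L_k^*=D_k^*-W_k^*$. A bold $\mathbf L=(L_1,L_2,V)$ denotes the $3n\times3n$ block diagonal matrix with these blocks. The open Frobenius ball of radius $r$ around it is $\mathcal B_r(\mathbf L)$.

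## 3 Problem Formulation

Let $X_k\in\mathbb R^{n\times d}$ hold the signals of view $k\in\{1,2\}$, and put $\widehat\Sigma_k=X_kX_k^\top/d$. Fix $\gamma_1,\gamma_2,\gamma_3>0$, which may depend on $d$. The objective of [NB, (5.1)] is

$$F(\mathbf L)=\sum_{k=1}^2\Big[\langle\widehat\Sigma_k,L_k\rangle+\gamma_1\|W_k\|_F^2-\gamma_2\sum_{i=1}^n\log (L_k)_{ii}\Big]+\gamma_3\|V\|_{2,1},\tag{3.1}$$

with $F=+\infty$ if some degree vanishes. A point is *feasible* if $L_1,L_2\in\mathbb L$ and $L_1-L_2=V+V^\top$.

The estimator $\widehat{\mathbf L}=(\widehat L_1,\widehat L_2,\widehat V)$ is a local minimizer of $F$ among feasible points with positive degrees. The truth $\mathbf L^*=(L_1^*,L_2^*,V^*)$ is also feasible with positive degrees, as is needed for the constants below to be defined.

## 4 Theoretical Analysis

The assumptions of [NB] are as follows.

**(A1)** The estimator lies in $\mathcal B_r(\mathbf L^*)$. Its three blocks lie within distances $r^{(1)},r^{(2)},r^{(3)}>0$ of the true blocks, where $r^{(1)}+r^{(2)}+r^{(3)}<r$. We put $K_r=\min_j r^{(j)}$, so that $0<K_r<r/3$.

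**(A2)** The signals of view $k$ are centered and sub-Gaussian, with covariance $\Sigma_k^*$.

**(A3)** $\|\Sigma_k^*\|_F\le C_{\Sigma^*}$ for $k=1,2$.

Define

$$\tilde\gamma=4\gamma_1+2\gamma_2,\qquad C_{\mathbf L}=\max_{k}\max\big\{\|W_k^*\|_F,\ \|(D_k^*)^{-1}\|_F\big\}.$$

With $E_{ii}=e_ie_i^\top$, let $\lambda$ be the least eigenvalue of the matrices

$$M_k=\sum_i\frac{\gamma_2}{(L_k^*)_{ii}^2}E_{ii}\otimes E_{ii}+2\gamma_1\Big(I\otimes I-\sum_iE_{ii}\otimes E_{ii}\Big),\qquad k=1,2.$$

Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest true degrees over both views. Since each $M_k$ is diagonal,

$$\lambda=\min\{2\gamma_1,\ \gamma_2/\delta_{\max}^2\}.\tag{4.1}$$

Call $C_r$ *admissible* if $C_r\ge1/(2K_r)$. Theorem 5.1 of [NB] asserts that, under (A1)–(A3) and with $C_r$ admissible,

$$\|\widehat{\mathbf L}-\mathbf L^*\|_F\le\mathcal E:=\frac{4nr^2C_r^2}{\lambda\sqrt d}\max_kC^{(k)}+\frac{2r^2C_r^2}{\lambda}\big\{n^2\gamma_3+2C_{\Sigma^*}+\tilde\gamma C_{\mathbf L}\big\}\tag{4.2}$$

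with probability at least

$$1-2\sum_{k=1}^2\exp\big(-c^{(k)}(\sqrt d-2c^{(k)}\sqrt n)^2\big),\tag{4.3}$$

provided $d>4n\max_k(c^{(k)})^2$. The constants $c^{(k)},C^{(k)}>0$ depend on the sub-Gaussian norms of the signals.

**Theorem 4.1.** *Assume (A1). Inequality (4.2) holds for every $d\ge1$ and every data set whenever*

$$C_r\ge\frac1{2\sqrt{rC_{\mathbf L}}}.\tag{4.4}$$

*In particular, it holds with probability one in each of the following cases.*

1. *The radius $r$ is arbitrary, and $C_r$ is the admissible constant $\max\{1/(2K_r),\,1/(2\sqrt r)\}$ or any larger number.*
2. *The admissible constant $C_r$ is arbitrary, and $r\le9C_{\mathbf L}$. This condition on $r$ is automatic if $F$ is finite at all feasible points of $\mathcal B_r(\mathbf L^*)$.*

Case 1 is the theorem of [NB] with $C_r$ read as a suitable constant. Case 2 is that theorem with $C_r$ read as any admissible constant, in the small neighborhood for which it was formulated. Indeed, equation (B.9) of [NB] expands the logarithmic regularizer at every point of the ball, so it presupposes that $F$ is finite there. In both cases, (A2), (A3), the sample size condition and the failure probability can be dropped.

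The proof shows that the last term of $\mathcal E$ is already at least $r$. Thus, in this range, (4.2) is a consequence of localization and says no more about the estimator than (A1) does. The next result shows that a condition such as (4.4) is unavoidable.

**Proposition 4.2.** *For every $n\ge10^5$ there is an instance with independent signals of law $\mathcal N(0,(L_k^*)^\dagger)$ for which, almost surely for all large $d$, assumptions (A1)–(A3) hold but (4.2) fails for every*

$$0<C_r\le\frac1{11\sqrt{rC_{\mathbf L}}}.$$

*This range contains the admissible value $C_r=1/(2K_r)$.*

The probability (4.3) tends to one as $d\to\infty$. Hence the theorem of [NB] cannot hold for all radii and all admissible constants simultaneously. Moreover, the $2$ in (4.4) cannot be replaced by $11$. The original argument does not extend to large balls because it omits the Taylor remainder, while the curvature $\gamma_2/x^2$ of the barrier decays as a degree $x$ grows.

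The following estimate remains valid without a ball.

**Theorem 4.3.** *Let $\beta=\tilde\gamma C_{\mathbf L}/\lambda$. For every data set, and without (A1)–(A3), every local minimizer satisfies*

$$\Big(\sum_{k=1}^2\|\widehat W_k-W_k^*\|_F^2\Big)^{1/2}\le\frac{\beta}{\sqrt2}.$$

*If $V^*_{ij}V^*_{ji}\ge0$ for all $i,j$, then also*

$$\|\widehat{\mathbf L}-\mathbf L^*\|_F\le\frac{\sqrt{3n}}2\,\beta.$$

Some normalization of $V^*$ is necessary here, because adding a skew-symmetric matrix to it changes neither graph. The stated one holds if $V^*$ is symmetric or has minimal $\ell_{2,1}$ norm (Lemma B.1).

Every admissible constant has $rC_r>3/2$, so $\mathcal E\ge9\beta/2$. Therefore $\mathcal E$ bounds the error in the edge weights at every radius. With $V^*$ normalized, $\sqrt{n/27}\,\mathcal E$ bounds the full error. The instance of Proposition 4.2 shows that the order $\sqrt n$ of this factor is optimal.

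## 5 Conclusions

The error bound for perturbed node two-view learning follows from its localization assumption and the inequality $\lambda\le\tilde\gamma/2$. This argument needs no probability, and it identifies the required size of $C_r$ up to a numerical factor. For arbitrary radii and admissible constants, the bound remains true for the edge weights, while the full error can exceed it by a factor of order $\sqrt n$.

## References

[NB] *Node-Based Multiple Graph Learning with Theoretical Guarantees.* Manuscript.

B. Banerjee, M. Alwardat, T. Maiti and S. Aviyente. Co-hub node based multiview graph learning with theoretical guarantees. arXiv:2512.12435, 2025.

X. Dong, D. Thanou, P. Frossard and P. Vandergheynst. Learning Laplacian matrix in smooth graph signal representations. *IEEE Transactions on Signal Processing*, 2016. arXiv:1406.7842.

V. Kalofolias. How to learn a graph from smooth signals. *AISTATS*, 2016. arXiv:1601.02513.

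V. Kalofolias and N. Perraudin. Large scale graph learning from smooth signals. *ICLR*, 2019. arXiv:1710.05654.

S. Liu, L. Zhu and A. M.-C. So. LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees. arXiv:2305.01379, 2023.

K. Mohan, P. London, M. Fazel, D. Witten and S.-I. Lee. Node-based learning of multiple Gaussian graphical models. *Journal of Machine Learning Research*, 15:445–488, 2014.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

X. Zhang and Q. Wang. Graph learning across data silos. arXiv:2301.06662, 2023.

# Appendix

## A Proof of Theorem 4.1

*Proof.* By (4.1), $\lambda\le2\gamma_1\le\tilde\gamma/2$. All terms of $\mathcal E$ are nonnegative. Keeping only the last one, and then using (4.4) and (A1), we obtain

$$\mathcal E\ \ge\ \frac{2r^2C_r^2\,\tilde\gamma\,C_{\mathbf L}}{\lambda}\ \ge\ 4r^2C_r^2C_{\mathbf L}\ \ge\ r\ >\ \|\widehat{\mathbf L}-\mathbf L^*\|_F .$$

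This proves (4.2). It remains to check (4.4) in the two cases.

If $L=D-W$ has zero row sums, the Cauchy–Schwarz inequality in each row gives

$$\|D\|_F^2\le(n-1)\|W\|_F^2.\tag{A.1}$$

In a view that contains a node of degree $\delta_{\min}$, we therefore have $\|W_k^*\|_F\ge\delta_{\min}$, and also $\|(D_k^*)^{-1}\|_F\ge1/\delta_{\min}$. Hence $C_{\mathbf L}\ge\max\{\delta_{\min},1/\delta_{\min}\}\ge1$.

*Case 1.* Here $C_r\ge1/(2\sqrt r)$ and $C_{\mathbf L}\ge1$, which give (4.4).

*Case 2.* Here $C_r\ge1/(2K_r)$ and $K_r^2<r^2/9\le rC_{\mathbf L}$, which give (4.4).

For the last assertion, delete all edges at a node of degree $\delta_{\min}$. This subtracts from one $L_k^*$ a Laplacian $S$ with $\|S\|_F\le\operatorname{tr}S=2\delta_{\min}$. Changing $V^*$ by $\pm S/2$ restores feasibility. The resulting point has $F=+\infty$ and lies within $3\delta_{\min}$ of $\mathbf L^*$. If the ball excludes it, then $r\le3\delta_{\min}\le3C_{\mathbf L}$. $\square$

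## B Proofs of the Supplementary Results

### B.1 A Result on the Difference Matrix

**Lemma B.1.** *Let $V+V^\top=A$. If $V$ locally minimizes $\|V\|_{2,1}$ under this constraint, then $V_{ij}V_{ji}\ge0$ for all $i,j$. Whenever this sign condition holds,*

$$\tfrac14\|A\|_F^2\le\|V\|_F^2\le\tfrac12\|A\|_F^2 .$$

*Proof.* If $V_{ij}V_{ji}<0$, move both entries toward zero by the same small amount. This preserves $A$ and strictly decreases two row norms, so $V$ is not a local minimizer. For the second claim, note that

$$\|A\|_F^2=2\|V\|_F^2+2\sum_{i,j}V_{ij}V_{ji},$$

and that the last sum lies between $0$ and $\|V\|_F^2$. $\square$

The lemma applies to $\widehat V$, since $V$ enters $F$ only through $\gamma_3\|V\|_{2,1}$. We will also use the following restatement of (A.1) for matrices with zero row sums:

$$\|L\|_F^2\le n\|W\|_F^2.\tag{B.1}$$

### B.2 Proof of Proposition 4.2

*Proof.* Fix $n\ge10^5$. Let $P=I-\mathbf 1\mathbf 1^\top/n$, which is a Laplacian with $\|P\|_F=\sqrt{n-1}$. Put $(s_1,s_2)=(1,5)$ and

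$$L_k^*=P/s_k,\qquad V^*=\tfrac25P,\qquad \Sigma_k^*=s_kP,$$

$$\gamma_1=\frac{\sqrt n}2,\qquad\gamma_2=\frac{6(n-1)}{\sqrt n},\qquad\gamma_3=\frac1d.$$

Draw the signals independently from $\mathcal N(0,\Sigma_k^*)$. Then (A2) and (A3) hold with $C_{\Sigma^*}=5\sqrt{n-1}$.

The coupling constraint is linear, so the feasible set is a closed convex cone. On it, $F$ is convex and lower semicontinuous. Its sublevel sets are bounded, by (B.1) and $\langle\widehat\Sigma_k,L_k\rangle\ge0$. Hence a minimizer exists, and every local minimizer is global.

*Step 1: the limit of the estimator.* Let $f_k(L_k)$ be the $k$th bracket of (3.1) with $\Sigma_k^*$ in place of $\widehat\Sigma_k$. On $\mathbb L$ we have $\langle P,L\rangle=\operatorname{tr}L$. The derivative of $f_k$ with respect to the weight of the edge $\{i,j\}$ is therefore

$$2s_k+4\gamma_1W_{ij}-\gamma_2\big(1/L_{ii}+1/L_{jj}\big).$$

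Let $\bar L_k=u_k\sqrt n\,P$ with $(u_1,u_2)=(2,1)$. At $\bar L_k$, each such derivative equals $2(s_k+u_k-6/u_k)=0$. Since $f_k(L)-\gamma_1\|W\|_F^2$ is convex, it follows with (B.1) that

$$f_k(L)-f_k(\bar L_k)\ge\gamma_1\|W-\bar W_k\|_F^2\ge\frac{\gamma_1}n\|L-\bar L_k\|_F^2\qquad(L\in\mathbb L).$$

Set

$$\bar V=\tfrac12(\bar L_1-\bar L_2),\qquad e^2=\sum_k\|\widehat L_k-\bar L_k\|_F^2,\qquad \eta^2=\sum_k\|\widehat\Sigma_k-\Sigma_k^*\|_F^2.$$

The inequality $F(\widehat{\mathbf L})\le F(\bar L_1,\bar L_2,\bar V)$ gives

$$\frac{\gamma_1}n\,e^2\le\eta\,e+\frac{\|\bar V\|_{2,1}}d.$$

By the strong law of large numbers, $\eta\to0$ almost surely as $d\to\infty$. Thus $\widehat L_k\to\bar L_k$ almost surely, for any choice of minimizers.

*Step 2: the error.* By Step 1,

$$\begin{aligned}
\|\widehat L_1-L_1^*\|_F&\to(2\sqrt n-1)\sqrt{n-1}\in(1.9n,\,2n),\\
\|\widehat L_2-L_2^*\|_F&\to(\sqrt n-\tfrac15)\sqrt{n-1}\in(0.9n,\,n),\\
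\|\widehat L_1-\widehat L_2\|_F&\to\sqrt{n(n-1)}\in(0.99n,\,n).
\end{aligned}$$

Lemma B.1 and $\|V^*\|_F<0.01n$ then give $0.4n<\|\widehat V-V^*\|_F<0.8n$ for large $d$. So (A1) eventually holds with $r^{(1)}=r^{(2)}=r^{(3)}=K_r=2n$ and $r=7n$, while

$$\|\widehat{\mathbf L}-\mathbf L^*\|_F>\sqrt{1.9^2+0.9^2}\;n>2n.\tag{B.2}$$

*Step 3: the claimed bound.* In this instance,

$$\lambda=\sqrt n,\qquad\tilde\gamma\le14\sqrt n,\qquad C_{\Sigma^*}\le C_{\mathbf L}=\frac{5n^{3/2}}{n-1}\le5.01\sqrt n.$$

The terms of $\mathcal E$ containing $d^{-1/2}$ and $\gamma_3$ vanish as $d\to\infty$. Hence, for large $d$ and all $C_r$,

$$\mathcal E\le30\,r^2C_r^2C_{\mathbf L}.$$

If $C_r\le1/(11\sqrt{rC_{\mathbf L}})$, this is at most $30r/121<2n$, and (4.2) fails by (B.2). The value $1/(2K_r)=1/(4n)$ lies in this range, because $121\,rC_{\mathbf L}\le4244\,n^{3/2}<16n^2$. $\square$

For $C_r=1/(2K_r)$, the last display gives $\mathcal E\le461\sqrt n$. The error thus exceeds $\mathcal E$ by a factor of at least $\sqrt n/231$, as claimed after Theorem 4.3.

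Definition (5.2) of [NB] could also be read as making $K_r$ the smallest of the three actual block errors. Theorem 4.1 is unaffected, since it uses only $0<K_r<r/3$. The counterexample also persists for large $n$. Step 2 gives $K_r>0.4n$, so $1/(2K_r)=O(1/n)$, whereas $1/(11\sqrt{rC_{\mathbf L}})$ has order $n^{-3/4}$.

### B.3 Proof of Theorem 4.3

*Proof.* Write $q(\mathbf L)=(\|W_1\|_F^2+\|W_2\|_F^2)^{1/2}$. The feasible set is a cone, so $t\mapsto F(t\widehat{\mathbf L})$ has zero derivative at $t=1$. That is,

$$\sum_k\langle\widehat\Sigma_k,\widehat L_k\rangle+\gamma_3\|\widehat V\|_{2,1}+2\gamma_1q(\widehat{\mathbf L})^2=2n\gamma_2.\tag{B.3}$$

Every term on the left is nonnegative, so $q(\widehat{\mathbf L})^2\le n\gamma_2/\gamma_1$.

By (4.1), $\lambda^2\le2\gamma_1\gamma_2/\delta_{\max}^2$, and by definition $C_{\mathbf L}^2\ge n/\delta_{\max}^2$. Hence $n\le2\gamma_1\gamma_2C_{\mathbf L}^2/\lambda^2$, which gives $q(\widehat{\mathbf L})\le\sqrt2\,\gamma_2C_{\mathbf L}/\lambda$. Also $q(\mathbf L^*)\le\sqrt2\,C_{\mathbf L}\le2\sqrt2\,\gamma_1C_{\mathbf L}/\lambda$. Adding the two bounds yields

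$$q(\widehat{\mathbf L})+q(\mathbf L^*)\le\beta/\sqrt2,\tag{B.4}$$

and the first claim follows from the triangle inequality.

Any two Laplacians satisfy $\langle L_1,L_2\rangle\ge0$, since corresponding entries have the same sign. So for a feasible point obeying the sign condition, Lemma B.1 and (B.1) give

$$\|\mathbf L\|_F^2\le\|L_1\|_F^2+\|L_2\|_F^2+\tfrac12\|L_1-L_2\|_F^2\le\tfrac32\big(\|L_1\|_F^2+\|L_2\|_F^2\big)\le\tfrac{3n}2\,q(\mathbf L)^2.$$

This applies to both $\widehat{\mathbf L}$ and $\mathbf L^*$. With (B.4), we conclude that

$$\|\widehat{\mathbf L}-\mathbf L^*\|_F\le\sqrt{\tfrac{3n}2}\,\big(q(\widehat{\mathbf L})+q(\mathbf L^*)\big)\le\frac{\sqrt{3n}}2\,\beta.\qquad\square$$
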